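# On the Exact Price of Misspecification for Proper Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax excess risk of proper predictors when the data distribution lies within total variation distance $\gamma$ of a parametric model. Marsden, Duchi and Valiant bound this risk from below by a linearity constant of the loss. We prove a stronger lower bound for general convex losses. We then determine the risk, up to constant factors, for logistic regression and every other canonical generalized linear model with outcomes in $\{0,\dots,K\}$. The result covers all sample sizes $n$, dimensions $d\ge3$, prediction ranges $b\ge1$ and $\gamma\in[0,1]$. It shows that the range amplifies misspecification: $\gamma$ enters only through $\min\{1,\gamma b\}$, so distance $1/b$ from the model is already as harmful as arbitrary data. It also shows that proper prediction has a cost polynomial in $b$ even when $\gamma=0$. The matching upper bound comes from an oracle inequality for an estimator defined by convex programs.

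## 1 Introduction

Suppose a forecaster must report a member of a parametric family, and the family is nearly right. If it were exactly right, classical theory would suggest excess risk of order $d/n$. For arbitrary data, much slower rates are known to be unavoidable. We ask how the best possible risk moves between these extremes.

We use the setting of Marsden, Duchi and Valiant [10]. Covariates lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$ and parameters in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$, both Euclidean balls. The model predicts that $Y\mid X=x$ has law $p_{\theta^Tx}$. The outcome $y$ then costs $\ell(\theta^Tx,y)$, where $\ell$ is convex and twice differentiable in its first argument. For a distribution $P$ on $\mathcal X\times\mathcal Y$, the risk and excess risk are

$$\mathrm{Risk}_P(\theta)=\mathbb E_P[\ell(\theta^TX,Y)],\qquad \mathcal E_P(\theta)=\mathrm{Risk}_P(\theta)-\min_{\theta'\in\Theta}\mathrm{Risk}_P(\theta').$$

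A distribution is *well-specified* if $Y\mid X\sim p_{\theta^TX}$ for some $\theta\in\Theta$. As in [10], its marginal on $\mathcal X$ is arbitrary.

**Definition 1** ([10]). Let $\mathcal P_\gamma$ be the set of distributions on $\mathcal X\times\mathcal Y$ within total variation distance $\gamma$ of a well-specified one. The *proper minimax risk* is

$$\mathfrak M_n(\gamma)=\inf_{\hat\theta}\sup_{P\in\mathcal P_\gamma}\mathbb E_{P^n}[\mathcal E_P(\hat\theta)],$$

where the infimum is over $\Theta$-valued estimators.

Throughout we write

$$b=RB,\qquad \beta=b/\sqrt d,\qquad \bar\gamma=\min\{1,\gamma b\}.$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the loss and the scalar family $\{p_t\}_{t\in\mathbb R}$. They never depend on $n,d,R,B$ or $\gamma$. For logistic regression they are numerical.

The main theorem of [10] is a lower bound on $\mathfrak M_n(\gamma)$. For logistic regression, the authors evaluate it as

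$$\min\Big\{\sqrt{\gamma b/n},\ e^{2b/5}/n\Big\}.\tag{1}$$

This bound does not grow with the dimension, vanishes at $\gamma=0$, and has no matching upper bound. Its proof places all well-specified data at $x=0$, where they play no role.

Our first result (Theorem 1) is a lower bound for general convex losses in which the well-specified data take part. A small contamination can move the risk minimizer to a point where a much larger mass of well-specified data has nearly linear loss. Our second result (Theorem 2) gives the exact order of $\mathfrak M_n(\gamma)$ for canonical models with outcomes in $\{0,\dots,K\}$. For example, when $3\le d\le b^2$ and $b\sqrt d\le n\le e^\beta$,

$$\mathfrak M_n(\gamma)\asymp\frac{b\sqrt d}{n}+b\,d^{1/4}\sqrt{\frac{\min\{\gamma,1/b\}}{n}}.\tag{2}$$

For $\gamma\le1/b$, the second term exceeds $\sqrt{\gamma b/n}$ by the factor $b^{1/2}d^{1/4}$. The upper bound follows from an oracle inequality that holds for every distribution (Theorem 3).

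### 1.1 Related Work

The closest work is [10], whose construction generalizes that of Hazan, Koren and Levy [8]. The latter treat logistic regression with $\gamma=1$ and prove a lower bound of order $\sqrt{b/n}$ for $d\ge2$ and $n$ up to an exponential in $b$. The standard proper upper bounds are $b/\sqrt n$, from stochastic gradient descent [12], and $de^b/n$, from exp-concavity [9, 13]. Neither improves as $\gamma$ decreases.

Sharper analyses of likelihood methods use curvature at the optimum or assumptions on the design [1, 3]. Rigollet [14] gives Kullback–Leibler oracle inequalities for misspecified generalized linear models with fixed design. We know of no earlier result that determines the dependence on $\gamma$.

Improper predictors avoid these lower bounds. For logistic regression they achieve excess risk $O(d\log(e+bn)/n)$ [6] or $O((d+b^2)/n)$ [11] under every distribution. See [5] for recent computational progress.

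Our proofs use several existing ideas.

- The lower bound combines the balancing of gradients in [8, 10] with Assouad's hypercube method [17].
- The upper bound is a leave-one-out stability argument [2, 9]. As in [11], we measure stability over all possible labels of the added point.
- The weights in Lemma 4 are a version of the leverage score reweighting of Cohen et al. [4].
- The estimator uses the weight representation of scoring rules [15] and doubling epochs [7].
- Theorem 3 has the form of an optimistic rate [16], with the approximation error in place of the optimal risk.

## 2 Amplified Model Instability

For a law $\pi$ on $\mathcal Y$, let $\ell_\pi(t)=\int\ell(t,y)\,d\pi(y)$. We consider only laws for which $\ell_\pi$ is finite and twice differentiable, and we assume that the model laws $p_s$ are among them. This is automatic when $\mathcal Y$ is finite.

### 2.1 Main lower bound

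Our bound searches over low-dimensional distributions that are close to the model at one parameter and have their risk minimized at another.

**Definition 2.** A *balanced design* in dimension $a<d$ consists of vectors $\theta_0,\theta_1\in\mathbb R^a$ of norm at most $B$ and finitely many atoms $(q_i,z_i,\pi_i)$, $i=0,1,\dots$. Here $q_i\ge0$, $\sum_iq_i\le1$, $z_i\in\mathbb R^a$ has norm at most $R$, and $\pi_i$ is a law on $\mathcal Y$. We require

$$\sum_iq_i\|\pi_i-p_{\theta_0^Tz_i}\|_{\rm TV}\le\gamma\qquad\text{and}\qquad\sum_iq_i\,\ell_{\pi_i}'(\theta_1^Tz_i)\,z_i=0.\tag{3}$$

Atom $0$ is the *hard atom*. Its mass, loss, prediction and slack are

$$q=q_0,\qquad\phi=\ell_{\pi_0},\qquad t=\theta_1^Tz_0,\qquad\sigma=\sqrt{(R^2-\|z_0\|^2)(B^2-\|\theta_1\|^2)}.$$

The *leveraged linearity constant* is

$$\mathrm{Lev}=\sup\ |\phi'(t)|\min\left\{\delta\sqrt{qk},\ \frac{|\phi'(t)|}{\sup_{|\Delta|\le\delta}\phi''(t+\Delta)}\cdot\frac{k}{\sqrt n}\right\}.\tag{4}$$

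The supremum is over balanced designs with $\phi'(t)\neq0$, integers $1\le k\le\min\{d-a,nq\}$, and $0<\delta\le\sigma/\sqrt k$. An empty supremum is zero. We prove the following theorem in Appendix A.

**Theorem 1.** *For every loss and model as above, every $n\ge1$ and every $\gamma\in[0,1]$,*

$$\mathfrak M_n(\gamma)\ge\frac{\mathrm{Lev}}{64\sqrt n}.$$

For comparison, the bound in [10, Theorem 1] is $\mathrm{Lin}/(4\sqrt n)$, where

$$\mathrm{Lin}=\sup_{y,\ t^2+\delta^2\le b^2/2}|\ell'(t,y)|\min\left\{\delta\sqrt{\gamma q^\star},\ \frac{|\ell'(t,y)|}{\sup_{|\Delta|\le\delta}\ell''(t+\Delta,y)}\cdot\frac{q^\star}{\sqrt{2n}}\right\}.$$

Here $q^\star=q^\star(t,y)$ is the supremum of those $r\in[0,1]$ for which $r\ell'(t,y)+(1-r)\alpha\ell'(\alpha t,y_0)=0$ for some $y_0\in\mathcal Y$ and $|\alpha|\le1$. The proof in [10] uses $d\ge2$ and $n\gamma q^\star\ge3/2$.

In that range, take $a=k=1$, $\theta_0=0$ and $\theta_1=\sqrt2\,t/R$. Put mass $\gamma r$ at $z_0=R/\sqrt2$ with label $y$, and mass $\gamma(1-r)$ at $\alpha z_0$ with label $y_0$. This design is balanced, and $\sigma^2=b^2/2-t^2\geq\delta^2$. Letting $r\to q^\star$ shows that Theorem 1 contains the earlier bound up to a numerical constant.

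Theorem 1 also removes the factor $q^\star$ from the second term and introduces the dimension through $k$. Most importantly, it allows the hard mass $q$ to exceed $\gamma$.

### 2.2 Fisher consistent losses

Call the loss *Fisher consistent* if $s$ is the unique minimizer of $\ell_{p_s}$ for each $s$. The logarithmic loss of an identifiable model has this property. For every such loss, contamination acts as a lever.

**Proposition 1.** *Let the loss be Fisher consistent and $d\ge3$. There is a constant $c_0>0$ such that, whenever*

$$1\le t<b\qquad\text{and}\qquad0<q\le\frac{c_0\,\bar\gamma}{t\,\ell_{p_0}'(t)},$$

*some balanced design with $a=2$ has a hard atom with mass $q$, loss $\ell_{p_0}$, prediction $t$ and slack $b-t$.*

The hard atom in this design is well-specified. Moving from $\theta_0$ to $\theta_1$ changes the prediction on the contaminated points by $b$, and on the hard atom by only $t$. For a Lipschitz loss and $\gamma\le1/b$, contaminated mass $\gamma$ can therefore offset hard mass of order $\gamma b/t$.

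A separate obstruction is present with no misspecification at all.

**Proposition 2.** *Let the loss be Fisher consistent. For every integer $1\le k\le\min\{d-1,n,b^2\}$,*

$$\mathfrak M_n(0)\gtrsim\min\{1,\ b\sqrt k/n\}.$$

Here frequent covariates force a proper predictor to use a large parameter, which makes it overconfident on covariates it has not seen. In well-specified logistic regression with $d=2$ and $n=b$, every proper predictor has constant worst-case excess risk. The improper predictor of [6] has excess risk $O(\log(n)/n)$.

### 2.3 Exact rates with the logarithmic loss

A *count model* has $\mathcal Y=\{0,\dots,K\}$ with $K\ge1$, positive weights $\nu(y)$, log partition function $A$, and

$$p_t(y)=\nu(y)e^{yt-A(t)},\qquad\ell(t,y)=-\log p_t(y).$$

Count models include logistic and binomial regression, as well as truncated Poisson and geometric regression with canonical links.

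**Theorem 2.** *For every count model and all $n\ge1$, $d\ge3$, $b\ge1$ and $\gamma\in[0,1]$,*

$$\mathfrak M_n(\gamma)\asymp\min\left\{1,\ \frac b{\sqrt n},\ \frac{b\sqrt d}n+\Lambda\right\},\qquad\Lambda=\min_{1\le m\le b}\left\{\frac{de^m}n+(b-m)\sqrt{\frac{\bar\gamma}{n(m+\beta)}}\right\}.$$

*Moreover, $\mathfrak M_n(\gamma)\asymp\mathfrak M_n(0)+\mathrm{Lev}/\sqrt n$. The upper bound in the display also holds for $d=2$.*

Thus Theorem 1 accounts for the entire cost of misspecification in these models. Theorem 2 also gives $\mathfrak M_n(\gamma)\asymp\mathfrak M_n(1)$ for all $\gamma\ge1/b$. The following examples hold for any count model, and Appendix B.5 contains the calculations.

**Example 1** (Well-specified data). For $d\ge3$,

$$\mathfrak M_n(0)\asymp\min\Big\{1,\ \frac b{\sqrt n},\ \frac{d+b\sqrt d}n\Big\}.$$

**Example 2** (Moderate dimension). If $3\le d\le b^2$ and $b\sqrt d\le n\le e^\beta$, then (2) holds. Misspecification does not affect the rate for $\gamma\le\sqrt d/n$. The risk then grows as $\sqrt\gamma$ until it saturates at $\gamma=1/b$.

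**Example 3** (High dimension). Let $d\ge\max\{3,b^2\}$, and suppose $L=\log(e+b\sqrt{\bar\gamma n}/d)$ is at most $b/2$. Then

$$\mathfrak M_n(\gamma)\asymp\min\Big\{1,\ \frac b{\sqrt n},\ \frac dn+b\sqrt{\frac{\bar\gamma}{nL}}\Big\}.$$

For $\gamma\le1/b$, the last term is $b^{3/2}\sqrt{\gamma/(nL)}$. When $L\ll b$, no construction with mass $1-\gamma$ at the origin can give this rate, since stochastic gradient descent achieves $O(b\sqrt{\gamma/n})$ on such distributions.

**Example 4** (Large samples). If $d\ge3$ and $\bar\gamma n\ge bd^2e^{2b}$, then $\mathfrak M_n(\gamma)\asymp de^b/n$. This replaces the term $e^{2b/5}/n$ in (1) for every $\gamma>0$.

**Example 5** (The plane). If $d=2$, $b\geq1$ and $\bar\gamma bn\le e^{b/4}$, then

$$\mathfrak M_n(\gamma)\asymp\min\Big\{1,\ \frac bn+\sqrt{\frac{\bar\gamma b}n}\Big\}.$$

For $\gamma\le1/b$, this improves (1) by a factor $\sqrt b$ in the dimension used by [10].

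## 3 Optimal Robustness via Proper Learning

We now give the estimator behind Theorem 2. By rescaling, assume $R=1$ and $B=b$. Let $\mu=A'$ be the mean function of the count model.

For $|t|\le m$, the loss has curvature of order at least $e^{-m}$. The estimator supplies curvature for larger predictions in one of two ways. When $m\ge\beta$, it penalizes the part of $\|\theta\|$ that exceeds $m$. When $m<\beta$, it bends the loss near $0$ and near the prediction of a pilot estimate $\tilde\theta$. For the latter, define

$$f_x(t,y)=\int_0^tW_x(\tau)\,(\mu(\tau)-y)\,d\tau,\qquad W_x(\tau)=1+\frac\eta\beta\left|\int_0^\tau\mathbf 1\big\{\mathrm{dist}(u,\{0,\tilde\theta^Tx\})\le3\beta\big\}\,du\right|.\tag{5}$$

Then $1\le W_x\le1+9\eta$. We show in Appendix B.3 that $f_x(\cdot,y)$ is convex for small $\eta$.

> **Algorithm 1.** Input: $n$ examples, $m\in[1,b]$ and $\eta>0$.
>
> If $m\ge\beta$, return the minimizer over $\Theta$ of
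> $$\sum_{i=1}^n\ell(\theta^TX_i,Y_i)+\frac{\|\theta\|^2}2+\frac{(\|\theta\|-m)_+^2}{2\eta m}.$$
>
> If $m<\beta$, set $\tilde\theta=0$. For $j=1,\dots,\lfloor\log_2(n+1)\rfloor$, take $2^{j-1}$ fresh examples and replace $\tilde\theta$ by the minimizer over $\Theta$ of
> $$\sum_if_{X_i}(\theta^TX_i,Y_i)+\frac{\|\theta\|^2}{2\eta\beta},$$
> where the sum is over those examples. Return the final $\tilde\theta$.

The guarantee involves the approximation error

$$\mathrm{App}(P)=\min_{\theta\in\Theta}\mathbb E_P\big[\mathrm{KL}\big(P(\cdot\mid X)\,\|\,p_{\theta^TX}\big)\big].$$

**Theorem 3.** *For every count model there is $\eta_0>0$ with the following property. Let $d\ge2$, $1\le m\le b$ and $0<\eta\le\eta_0$. For every distribution $P$ on $\mathcal X\times\mathcal Y$, the output $\hat\theta$ of Algorithm 1 satisfies*

$$\mathbb E[\mathcal E_P(\hat\theta)]\lesssim\eta\,\mathrm{App}(P)+\frac{de^m}n+\frac{(b-m)^2}{\eta\,n\,(m+\beta)}.$$

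Lemma 2 shows that $\mathrm{App}(P)\lesssim\bar\gamma$ on $\mathcal P_\gamma$. Optimizing over $\eta$ and $m$ then gives the term $b\sqrt d/n+\Lambda$ in Theorem 2.

## 4 Discussion

In count models, proper prediction has two costs beyond the parametric term $d/n$. Unseen covariates contribute $b\sqrt d/n$ even when the model is correct. Nearly linear losses contribute the leveraged linearity term, which depends on the misspecification through $\min\{1,\gamma b\}$.

Several questions remain. For general convex losses we prove only lower bounds. The constants in Theorem 2 depend on $K$ and $\nu$, and for $d=2$ we match the bounds only in the range of Example 5. Finally, Theorem 3 needs no knowledge of $\gamma$, but its optimal tuning does. We do not know whether one estimator attains the rate for all $\gamma$ with no logarithmic loss.

## A Proof of Theorem 1

Fix a balanced design and admissible $k$ and $\delta$. We may assume $d=a+k$, since our covariates vanish in all further coordinates. Write $\theta=(\vartheta,w)\in\mathbb R^a\times\mathbb R^k$, and set

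$$\omega=\sqrt{R^2-\|z_0\|^2}>0,\qquad\varepsilon=\tfrac14\sqrt{k/(nq)}\le\tfrac14.$$

For $\alpha\in[-1,1]^k$, let $P_\alpha$ put

- mass $\frac q{2k}(1\pm\varepsilon\alpha_j)$ on $(z_0,\pm\omega e_j)$, with label law $\pi_0$, for each $j\le k$;
- mass $q_i$ on $(z_i,0)$, with label law $\pi_i$, for each $i\ge1$;
- the remaining mass on $0$, with label law $p_0$.

Compare $P_\alpha$ with the well-specified distribution that has the same covariate marginal and parameter $(\theta_0,0)$. The first condition in (3) gives $P_\alpha\in\mathcal P_\gamma$.

The risk of $(\vartheta,0)$ does not depend on $\alpha$. By convexity and the second condition in (3), it is minimized at $\vartheta=\theta_1$. Write it as $r^\star+\Xi(\vartheta)$, where $\Xi\ge0$ and $\Xi(\theta_1)=0$. With $\tau=\vartheta^Tz_0$, define

$$\chi_\vartheta(u)=\phi(\tau)-\tfrac{1+\varepsilon}2\phi(\tau+u)-\tfrac{1-\varepsilon}2\phi(\tau-u).$$

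This function is concave and vanishes at $0$. Expanding the risk gives

$$r^\star-\mathrm{Risk}_{P_\alpha}(\vartheta,w)=-\Xi(\vartheta)+\frac qk\sum_{j=1}^k\Big[\tfrac{1+\alpha_j}2\chi_\vartheta(\omega w_j)+\tfrac{1-\alpha_j}2\chi_\vartheta(-\omega w_j)\Big].\tag{6}$$

Let $\Phi(\alpha)\ge0$ be the maximum of (6) over $\Theta$. The function $\Phi$ is convex and invariant under sign changes of coordinates. It therefore equals $\Phi(\mathbf 1)$ at every vertex of the cube and is at most $\Phi(\mathbf 1)$ elsewhere.

The coordinates in (6) interact through $\vartheta$ and the norm constraint, so Assouad's lemma does not apply directly. We use the following inequality, proved in Section A.2.

**Lemma 1.** *For all $\alpha\in[-1,1]^k$, we have $\Phi(\alpha)\le\sqrt{2/k}\,\|\alpha\|\,\Phi(\mathbf 1)$.*

### A.1 Completing the proof

Draw $V$ uniformly from $\{\pm1\}^k$ and the sample from $P_V^n$. Let $\bar V$ be the posterior mean of $V$. Since the risk is affine in $\alpha$, any estimator has posterior expected excess risk

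$$\mathrm{Risk}_{P_{\bar V}}(\hat\theta)-r^\star+\Phi(\mathbf 1)\ge\Phi(\mathbf 1)-\Phi(\bar V).$$

Let $S_j$ be the number of observations at $(z_0,\omega e_j)$ minus the number at $(z_0,-\omega e_j)$. Bayes' rule gives $\bar V_j=\tanh(S_j\operatorname{artanh}\varepsilon)$. We have $\mathbb ES_j^2\le nq/k+(\varepsilon nq/k)^2$ and $\operatorname{artanh}\varepsilon\le16\varepsilon/15$, so

$$\mathbb E\bar V_j^2\le\Big(\frac{16}{15}\Big)^2\Big(\frac1{16}+\frac1{256}\Big)<\frac18.$$

Lemma 1 and Jensen's inequality now give $\mathfrak M_n(\gamma)\ge\Phi(\mathbf 1)/2$.

Put $g=|\phi'(t)|$ and $h=\sup_{|\Delta|\le\delta}\phi''(t+\Delta)$. Because $k\delta^2\le\sigma^2$, the point $(\theta_1,(u/\omega)\mathbf 1)$ lies in $\Theta$ whenever $|u|\le\delta$. Choosing the sign of $u$ and applying Taylor's theorem, we obtain

$$\Phi(\mathbf 1)\ge q\max_{0\le u\le\delta}\Big(\varepsilon gu-\frac{hu^2}2\Big)\ge\frac{q\varepsilon g}2\min\Big\{\delta,\frac{\varepsilon g}h\Big\}=\frac g8\min\Big\{\delta\sqrt{\frac{qk}n},\ \frac{gk}{4hn}\Big\}.$$

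Taking the supremum in (4) proves the theorem. ∎

### A.2 Proof of Lemma 1

Let $\zeta=\sqrt{2/k}\,\|\alpha\|$. We may assume $\zeta\le1$. Fix $(\vartheta,w)\in\Theta$. If $w=0$, then (6) is nonpositive. Otherwise set

$$\bar u=\omega\|w\|/\sqrt k,\qquad\chi^\star=\max_{|u|\le\bar u}\chi_\vartheta(u)\ge0.$$

Concavity and $\chi_\vartheta(0)=0$ imply, for all $u$,

$$\chi_\vartheta(u)+\chi_\vartheta(-u)\le0\qquad\text{and}\qquad\chi_\vartheta(u)\le\chi^\star\max\{1,|u|/\bar u\}.$$

Hence the $j$th bracket in (6) is at most $|\alpha_j|\chi^\star\max\{1,\omega|w_j|/\bar u\}$. The squares of these maxima sum to at most $2k$. By Cauchy–Schwarz, (6) is at most

$$\zeta q\chi^\star-\Xi(\vartheta)\le\zeta\big(q\chi^\star-\Xi(\vartheta)\big).$$

Finally, $(\vartheta,(u/\omega)\mathbf 1)\in\Theta$ whenever $|u|\le\bar u$, so $q\chi^\star-\Xi(\vartheta)\le\Phi(\mathbf 1)$. ∎

### A.3 Proof of Proposition 1

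From here on we rescale so that $R=1$ and $B=b$. By convexity and Fisher consistency, the constants $c_1=-\ell_{p_{2/3}}'(1/3)$, $c_2=\ell_{p_{-1}}'(0)$ and $\ell'_{p_0}(1)$ are positive. Let $\phi=\ell_{p_0}$, $\theta_0=(0,b)$ and $\theta_1=(\sqrt{tb},0)$. Use the following atoms.

| $i$ | $z_i$ | $\theta_0^Tz_i$ | $\theta_1^Tz_i$ | $\pi_i$ | $q_i$ |
|---|---|---|---|---|---|
| 0 | $(\sqrt{t/b},\,0)$ | $0$ | $t$ | $p_0$ | $q$ |
| 1 | $\big(\frac1{3\sqrt{tb}},\,\frac2{3b}\big)$ | $2/3$ | $1/3$ | $p_{2/3}$ | $3qt\phi'(t)/c_1$ |
| 2 | $(0,1)$ | $b$ | $0$ | $p_{-1}$ | $2qt\phi'(t)/(c_2b)$ |

All norm constraints hold. The three gradient terms in (3) are $qt\phi'(t)$ times

$$\Big(\frac1{\sqrt{tb}},0\Big),\qquad-\Big(\frac1{\sqrt{tb}},\frac2b\Big),\qquad\Big(0,\frac2b\Big),$$

and these sum to zero. Only atom 2 is misspecified, and $q_2\le2c_0\gamma/c_2$. Also $q\le c_0/\phi'(1)$ and $q_1\le3c_0/c_1$. The design is therefore balanced when $c_0$ is small enough. Its squared slack is $(1-t/b)(b^2-tb)=(b-t)^2$. ∎

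### A.4 Proof of Proposition 2

We work in $\mathbb R^{1+k}$. For $v\in\{\pm1\}^k$, take the well-specified distribution with parameter $\theta_v=\frac b2(1,v/\sqrt k)$ and covariates

$$x_0=(1/b,0)\ \text{ with mass }1-\tfrac k{2n},\qquad x_j=\tfrac12(-v_j/\sqrt k,\ e_j)\ \text{ with mass }\tfrac1{2n}\quad(1\leq j\le k).$$

Then $\theta_v^Tx_0=1/2$ and $\theta_v^Tx_j=0$, so the label laws do not depend on $v$. Draw $v$ uniformly, and let $U$ be the set of $j\ge1$ for which $x_j$ is not observed. Given the sample, the signs $v_j$ with $j\in U$ are uniform. Moreover, $\mathbb E|U|=k(1-\frac1{2n})^n\ge k/2$.

Write $\hat\theta=(\vartheta,w)$. Every covariate contributes a nonnegative amount to the excess risk. If $\vartheta<b/4$, then $x_0$ contributes at least $\frac12[\ell_{p_{1/2}}(1/4)-\ell_{p_{1/2}}(1/2)]$, a positive constant.

If $\vartheta\ge b/4$ and $j\in U$, the two possible values of $\hat\theta^Tx_j$ differ by at least $b/(4\sqrt k)$. One of them therefore has modulus at least $b/(8\sqrt k)\ge1/8$. By convexity and Fisher consistency, $\ell_{p_0}(u)-\ell_{p_0}(0)\gtrsim|u|$ for $|u|\ge1/8$.

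In both cases, the posterior expected excess risk is at least a constant times

$$\min\Big\{1,\frac{|U|\,b}{n\sqrt k}\Big\}\ge\frac{|U|}k\min\Big\{1,\frac{b\sqrt k}n\Big\}.$$

Taking expectations completes the proof. ∎

## B Technical appendices

Throughout, the model is a count model, $R=1$ and $B=b\ge1$.

### B.1 Properties of count models

Let $y_t=K$ for $t\ge0$ and $y_t=0$ for $t<0$. Then

$$A''(t)\asymp|\mu(t)-y_t|\asymp e^{-|t|}\qquad(t\in\mathbb R).\tag{7}$$

Indeed, $\mu(t)$ and $A''(t)$ are the mean and variance of $p_t$. As $|t|\to\infty$, the outcome adjacent to $y_t$ has probability of order $e^{-|t|}$, and more distant outcomes have probability $O(e^{-2|t|})$. On compact sets, all three quantities are bounded above and away from zero.

Fix $P$, and define

$$D_x(t)=\mathrm{KL}\big(P(\cdot\mid x)\,\|\,p_t\big),\qquad\mathcal D(\theta)=\mathbb E[D_X(\theta^TX)]=\mathrm{App}(P)+\mathcal E_P(\theta).$$

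The function $D_x$ is convex and nonnegative, with $D_x'(t)=\mu(t)-\mathbb E[Y\mid x]$. In particular, for $s\le t$,

$$\int_s^t|D_x'|\le D_x(s)+D_x(t).\tag{8}$$

**Lemma 2.** *If $P\in\mathcal P_\gamma$, then $\mathrm{App}(P)\lesssim\bar\gamma$.*

*Proof.* First, $\mathcal D(0)\le\max_y\log(1/p_0(y))\lesssim1$.

Next, let $P$ be within $\gamma$ of a well-specified distribution with parameter $\theta_0$. Their covariate marginals are also within $\gamma$, so the triangle inequality gives

$$\mathbb E_P\|P(\cdot\mid X)-p_{\theta_0^TX}\|_{\rm TV}\le2\gamma.$$

For $r\ge0$ we have $r\log r-r+1\le|r-1|\max\{1,\log r\}$. Also $\log(1/p_t(y))\lesssim b$ when $|t|\le b$. Applying the first inequality to the likelihood ratio gives $D_x(t)\lesssim b\,\|P(\cdot\mid x)-p_t\|_{\rm TV}$ for such $t$. Hence $\mathcal D(\theta_0)\lesssim\gamma b$. ∎

The next lemma bounds the probability $r_x(t)=P(Y\ne y_t\mid X=x)$ of an unexpected label.

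**Lemma 3.** *Let $M\ge1$ and $|t|>M$.*

*(a) We have $r_x(t)\le D_x(t)/M+Ce^{M-|t|}$.*

*(b) If $|s-t|>M$, then $r_x(t)\lesssim(D_x(s)+D_x(t))/M$.*

*Proof.* By the reflection $(t,y)\mapsto(-t,K-y)$, it suffices to treat $t>M$. Let $\kappa=K-\mathbb E[Y\mid x]\ge r_x(t)$ and $\psi=K-\mu$, so that $D_x'=\kappa-\psi$. Part (a) follows from (7), since

$$D_x(t)\ge\int_{t-M}^t(\kappa-\psi)\ge\kappa M-Ce^{M-t}.$$

For (b), the segment between $s$ and $t$ contains an interval $I\subset[0,\infty)$ of length $M$. By (7), $(\log\psi)'\le-c$ on $I$. If $\psi\le\kappa$ at the midpoint of $I$, then $\psi\le e^{-c/4}\kappa$ on its last quarter. Otherwise $\psi\ge e^{c/4}\kappa$ on its first quarter. In either case $\int_I|D_x'|\gtrsim\kappa M$, and (8) applies. ∎

### B.2 A stability lemma

In this subsection, $f_x(\cdot,y)$ denotes any convex, $C^1$, $G$-Lipschitz loss. Let $\Omega\ge0$ be $C^1$ and $\lambda$-strongly convex, with $\lambda>0$. Given finitely many examples, write $x_j$ for the covariate and $f_j$ for the loss of example $j$.

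Let $\theta^+$ minimize $\Omega(\theta)+\sum_jf_j(x_j^T\theta)$ over $\Theta$, and put $t_j=x_j^T\theta^+$. Let $F_i$ be the same objective without its $i$th loss. Define

$$\theta_i(g)=\mathop{\rm argmin}_{\theta\in\Theta}\{F_i(\theta)+g\,x_i^T\theta\},\qquad\rho_i=\sup_{|g|,|g'|\le G}\big|x_i^T(\theta_i(g)-\theta_i(g'))\big|.$$

The width $\rho_i$ does not depend on the $i$th label. The first-order optimality conditions show that $\theta^+=\theta_i(f_i'(t_i))$. For $\Delta=\theta_i(g)-\theta_i(g')$, they also give

$$\big\langle\nabla F_i(\theta_i(g))-\nabla F_i(\theta_i(g')),\Delta\big\rangle\le|g-g'|\,|x_i^T\Delta|,\qquad\text{and hence}\qquad|x_i^T\Delta|\le\frac{|g-g'|}\lambda.\tag{9}$$

**Lemma 4.** *Let $M>0$ and $h_j\ge0$. Suppose that $|f_j'(t_j+u)-f_j'(t_j)|\ge h_j\min\{|u|,M\}$ for all $j$ and $u$. Then*

$$\sum_ih_i\min\{\rho_i,M\}\le32\,Gd.$$

*Proof.* Let $\tau=M/(8G)$. For $w\in\prod_j[0,h_j]$, put

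$$H=\lambda I+\sum_jw_jx_jx_j^T,\qquad s_j=x_j^TH^{-1}x_j.$$

The map $w\mapsto(h_j\tau/\max\{\tau,s_j\})_j$ sends this box continuously into itself. By Brouwer's theorem it has a fixed point $w$. At this point, $w_j\sqrt{s_j}\le h_j\sqrt\tau$ and

$$\sum_jh_j\min\{s_j,\tau\}=\sum_jw_js_j=\operatorname{tr}(I-\lambda H^{-1})\le d.$$

It therefore suffices to prove $\min\{\rho_i,M\}\le32G\min\{s_i,\tau\}$. This is immediate if $s_i>\tau$, so assume $s_i\le\tau$.

Fix $|g|\le G$. Set $\Delta=\theta_i(g)-\theta^+$, $u_j=x_j^T\Delta$ and

$$Q=\lambda\|\Delta\|^2+\sum_jh_j\min\{u_j^2,M|u_j|\}.$$

By (9) and the hypothesis, $Q$ without its $i$th summand is at most $2G|u_i|$. The hypothesis also implies $h_iM\le2G$. Hence $Q\le4G|u_i|$.

With $v=H^{-1}x_i$, we have

$$u_i=\lambda v^T\Delta+\sum_jw_j(v^Tx_j)u_j.$$

By Cauchy–Schwarz, the first term and the summands with $|u_j|\le M$ together contribute at most $\sqrt{v^THv}\sqrt Q=\sqrt{s_iQ}$ in modulus. For the other summands, $w_j|v^Tx_j|\le w_j\sqrt{s_is_j}\le h_j\tau$, so they contribute at most $\tau Q/M$. Thus

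$$|u_i|\le2\sqrt{Gs_i|u_i|}+|u_i|/2.$$

This gives $|u_i|\le16Gs_i$, and so $\rho_i\le32Gs_i$. ∎

We apply this construction to $n+1$ independent examples from $P$. Call the last one $(X,Y)$, and write

$$\hat\theta=\theta_{n+1}(0),\qquad T=X^T\hat\theta,\qquad T^+=X^T\theta^+,\qquad\rho=\rho_{n+1},\qquad J=f_X(T,Y)-f_X(T^+,Y).$$

Thus $\hat\theta$ is the regularized minimizer on the first $n$ examples, and $|T-T^+|\le\rho$. Both $T$ and $\rho$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by those examples and $X$.

Let $\theta^\star$ minimize $\mathrm{Risk}_P$ over $\Theta$. By exchangeability, $\mathbb Ef_X(T^+,Y)$ is the expected average training loss of $\theta^+$. Comparing $\theta^+$ with $\theta^\star$ in the training objective gives

$$\mathbb E[f_X(T,Y)-f_X(X^T\theta^\star,Y)]\le\frac{\max_\Theta\Omega}n+\mathbb EJ.\tag{10}$$

Suppose the hypothesis of Lemma 4 holds with $h_j=h(X_j,Y_j,t_j)$ for a fixed function $h$. Exchangeability then gives

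$$\mathbb E\big[h(X,Y,T^+)\min\{\rho,M\}\big]\le32\,Gd/n.\tag{11}$$

In both applications below, $G\le2K$, $f_x'$ is Lipschitz, and $f_x''(t,y)\gtrsim e^{-|t|}$ almost everywhere. Taking $M=1$ and $h=ce^{-|t|}$ yields

$$\mathbb E\big[e^{-|T^+|}\min\{\rho,1\}\big]\lesssim d/n.\tag{12}$$

### B.3 Proof of Theorem 3

#### The case $m\ge\beta$

Here $f=\ell$, $G=K$ and $\lambda=1$. Since $b^2\le dm^2\le de^m$,

$$\max_\Theta\Omega\le de^m+\frac{(b-m)^2}{\eta m}.$$

By (9), $\rho\le2K$. Therefore (12) gives $\mathbb E[e^{-|T|}\rho]\lesssim d/n$. Convexity gives $J\le\rho\,|\mu(T)-Y|$, so by (7),

$$\mathbb E[J\mid\mathcal F]\lesssim\rho\big(e^{-|T|}+r_X(T)\big).$$

We claim that

$$\rho\,r_X(T)\lesssim\eta D_X(T)+e^me^{-|T|}\rho.\tag{13}$$

If $|T|\le m+2K$, this follows from $r_X(T)\le1$.

Suppose $T>m+2K$. The negative case is symmetric. All points $\theta_{n+1}(g)$ with $|g|\le K$ lie in the half-space $\{\theta:X^T\theta>m\}$. Write a point of this half-space as $\theta=sv$, with $\|v\|=1$ and $s>m$. The Hessian of $\frac12(\|\theta\|-m)^2$ there is

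$$N=vv^T+(1-m/s)(I-vv^T).$$

Since $m/s<X^Tv\le\|X\|\le1$,

$$X^TN^{-1}X\le1+\frac{1-m^2/s^2}{1-m/s}\le3.$$

Thus $\nabla^2\Omega\succeq XX^T/(3\eta m)$ throughout the half-space. The first inequality in (9) now gives $\rho\le6K\eta m$. Lemma 3(a), with $M=m$, proves (13).

Substituting these bounds into (10), we obtain

$$\mathbb E\mathcal E_P(\hat\theta)\lesssim\eta\big(\mathrm{App}(P)+\mathbb E\mathcal E_P(\hat\theta)\big)+\frac{de^m}n+\frac{(b-m)^2}{\eta nm}.$$

For small $\eta_0$, the excess risk on the right can be absorbed on the left. Since $m\ge(m+\beta)/2$, the theorem follows in this case.

#### The case $m<\beta$

Now $\beta>1$. We first analyze one round, with a fixed pilot $\tilde\theta$ and $n$ fresh examples. Assume $\eta_0\le1/(9K)$, so that the loss (5) is Lipschitz with $G=2K$.

*Convexity.* For almost every $t$,

$$f_x''(t,y)=W_x(t)A''(t)+W_x'(t)(\mu(t)-y_t)+W_x'(t)(y_t-y).$$

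The last term equals $|W_x'(t)|\,|y_t-y|$. By (7), the middle term is at most $C\eta e^{-|t|}$ in modulus. For small $\eta_0$ it follows that

$$f_x''(t,y)\ge c_3e^{-|t|}+\frac\eta\beta\,\mathbf 1\big\{y\ne y_t,\ \mathrm{dist}(t,\{0,\tilde\theta^Tx\})\le3\beta\big\},\tag{14}$$

where $c_3>0$ does not depend on $\eta$. In particular, $f_x(\cdot,y)$ is convex. We also require $\eta_0\le c_3/e$.

The regularizer has $\lambda=1/(\eta\beta)$ and $\max_\Theta\Omega=b\sqrt d/(2\eta)$. By (9),

$$\rho\le4K\eta\beta\le\beta,\qquad|T-T^+|\le\eta\beta\,|f_X'(T^+,Y)|.\tag{15}$$

Let $S=X^T\tilde\theta$. We bound $J$ on three events that partition the sample space.

*The event $E_1=\{Y=y_{T^+}\}$.* Here $|f_X'(T^+,Y)|\lesssim e^{-|T^+|}$ by (7). If $\rho\le1$, then (7) also gives $|f_X'(T,Y)|\lesssim e^{-|T^+|}$, so convexity yields $J\lesssim e^{-|T^+|}\rho$. If $\rho>1$, then (15) gives $J\le G|T-T^+|\lesssim\beta e^{-|T^+|}$. In both cases $J\lesssim\beta e^{-|T^+|}\min\{\rho,1\}$. By (12),

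$$\mathbb E[J\mathbf 1_{E_1}]\lesssim\beta d/n=b\sqrt d/n.$$

*The event $E_2=\{Y\ne y_{T^+},\ \mathrm{dist}(T^+,\{0,S\})\le2\beta\}$.* We claim that on this event, for all $u$,

$$|f_X'(T^++u,Y)-f_X'(T^+,Y)|\ge\frac\eta\beta\min\{|u|,\beta\}.$$

By monotonicity of $f_X'$, it suffices to consider $|u|\le\beta$. Suppose $T^+\ge0$, the other sign being symmetric. The segment from $T^+$ to $T^++u$ stays within $3\beta$ of $\{0,S\}$. By (14), $f_X''\ge\eta/\beta$ on its positive part, and $f_X''\ge\eta$ on $[-1,0]$. This proves the claim if the segment lies in $[-1,\infty)$. Otherwise the segment contains $[-1,0]$, over which $f_X'$ changes by at least $\eta$.

We may therefore apply (11) with $M=\beta$ and $h=(\eta/\beta)\mathbf 1_{E_2}$. Since $J\le G\rho$ and $\rho\le\beta$,

$$\mathbb E[J\mathbf 1_{E_2}]\lesssim\frac{\beta d}{\eta n}=\frac{b\sqrt d}{\eta n}.$$

*The event $E_3=\{Y\ne y_{T^+},\ \mathrm{dist}(T^+,\{0,S\})>2\beta\}$.* By (15), $T$ has the same sign as $T^+$, and $\mathrm{dist}(T,\{0,S\})>\beta$. In particular, $Y\ne y_T$. Lemma 3(b), with $M=\beta$, gives

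$$\mathbb P(E_3\mid\mathcal F)\lesssim\big(D_X(S)+D_X(T)\big)/\beta.$$

Since $J\le G\rho\lesssim\eta\beta$,

$$\mathbb E[J\mathbf 1_{E_3}]\lesssim\eta\big(\mathcal D(\tilde\theta)+\mathbb E\mathcal D(\hat\theta)\big).$$

*Returning to the logarithmic loss.* By (8) and $|W_x-1|\le9\eta$, for all $s$ and $t$,

$$\mathbb E[f_x(t,Y)-f_x(s,Y)\mid X=x]=\int_s^tW_xD_x'\ge D_x(t)-D_x(s)-9\eta\big(D_x(t)+D_x(s)\big).$$

Combining this with (10) and the three bounds on $J$, we obtain

$$\mathbb E\mathcal E_P(\hat\theta)\le C\eta\big(\mathrm{App}(P)+\mathcal E_P(\tilde\theta)+\mathbb E\mathcal E_P(\hat\theta)\big)+\frac{Cb\sqrt d}{\eta n}.$$

*Iterating.* Choose $\eta_0$ so that $C\eta_0\le1/5$. Let $a_j$ be the expected excess risk after round $j$. Each round uses $2^{j-1}$ examples independent of its pilot, so

$$a_j\le\frac{a_{j-1}}4+C'\Big(\eta\,\mathrm{App}(P)+\frac{b\sqrt d}{\eta\,2^j}\Big),\qquad a_0\le\mathcal D(0)\lesssim1.$$

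Summing the geometric series gives $a_j\lesssim\eta\,\mathrm{App}(P)+b\sqrt d/(\eta2^j)$. The last round has $2^j>n/2$, where $n$ is now the total sample size. Finally, $m<\beta\le b/\sqrt2$ implies $b\sqrt d\lesssim(b-m)^2/(m+\beta)$. ∎

### B.4 Proof of Theorem 2

*Upper bound.* The estimator $\hat\theta=0$ has excess risk $O(1)$. For convex $K$-Lipschitz losses on a ball of radius $b$, averaged projected stochastic gradient descent has expected excess risk $O(Kb/\sqrt n)$ [12].

For the third term, fix $m$ and put $Z=(b-m)^2/(n(m+\beta))$, so that $Z\le b\sqrt d/n$. Theorem 3 and Lemma 2 give

$$\mathfrak M_n(\gamma)\lesssim\frac{de^m}n+\inf_{0<\eta\le\eta_0}\Big(\eta\bar\gamma+\frac Z\eta\Big)\lesssim\frac{de^m}n+\sqrt{\bar\gamma Z}+\frac{b\sqrt d}n.$$

Minimizing over $m$ proves the upper bound for all $d\ge2$.

*Lower bound at $\gamma=0$.* We use the following form of Assouad's lemma [17, Theorem 2.12]. Suppose sample laws indexed by $v\in\{\pm1\}^k$ have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one sign. Then every estimator of $v$ has worst-case expected Hamming error at least $k/4$.

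Let $k=\min\{d,\lceil b\sqrt n\rceil\}$, and let $X$ be uniform on $e_1,\dots,e_k$. Take the well-specified distributions with parameters $\delta v$, where $\delta^2=c\min\{1,b^2/k,k/n\}$. Neighboring sample laws have divergence $O(n\delta^2/k)$, which is at most $1/2$ for small $c$. By (7), each coordinate with $\hat\theta_jv_j\le0$ contributes at least a constant times $\delta^2/k$ to the excess risk. Hence

$$\mathfrak M_n(0)\gtrsim\delta^2\gtrsim\min\{1,\ b/\sqrt n,\ d/n\}.$$

If $d>b^2$, then $b\sqrt d<d$. If $d\le b^2$, apply Proposition 2 with $k=\min\{d-1,n\}$. In both cases,

$$\mathfrak M_n(\gamma)\ge\mathfrak M_n(0)\gtrsim\min\Big\{1,\ \frac b{\sqrt n},\ \frac{d+b\sqrt d}n\Big\}.\tag{16}$$

*Lower bound for general $\gamma$.* We show that

$$\Lambda\lesssim\frac{d+b\sqrt d}n\qquad\text{or}\qquad\Lambda\lesssim\frac{\mathrm{Lev}}{\sqrt n}.\tag{17}$$

Together with (16), Theorem 1 and the upper bound, this proves both equivalences in the theorem.

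Write $\Lambda_1(m)=de^m/n$ and $\Lambda_2(m)=(b-m)\sqrt{\bar\gamma/(n(m+\beta))}$. If $\Lambda_1(1)\ge\Lambda_2(1)$, then $\Lambda\le2ed/n$. Otherwise, since $\Lambda_2(b)=0$, some $m\in(1,b)$ satisfies $\Lambda_1(m)=\Lambda_2(m)\ge\Lambda/2$. Set

$$q=\frac{c_0\bar\gamma}{K(m+\beta)},\qquad\delta=\frac{b-m}{2\sqrt d},\qquad t=m+\delta,\qquad k=d-2\ge\frac d3.$$

If $nq<d$, then $\Lambda_2(m)\lesssim b\sqrt{q/n}\le b\sqrt d/n$, which is the first alternative in (17).

Suppose $nq\ge d$. We have $1\le t<b$ and $t\le m+\beta$. For $\phi=\ell_{p_0}$,

$$\mu(1)-\mu(0)\le\phi'(t)=\mu(t)-\mu(0)\le K.$$

Proposition 1 therefore supplies a balanced design with hard mass $q$ and slack $b-t\ge(b-m)/2\ge\delta\sqrt k$. By (7), $\phi''=A''\lesssim e^{-m}$ on $[t-\delta,t+\delta]$. Consequently,

$$\frac{\mathrm{Lev}}{\sqrt n}\gtrsim\min\Big\{\delta\sqrt{\frac{qk}n},\ \frac{ke^m}n\Big\}\gtrsim\min\{\Lambda_2(m),\Lambda_1(m)\}\ge\frac\Lambda2.$$

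This is the second alternative. ∎

### B.5 Calculations for the examples

*Example 1.* When $\gamma=0$, we have $\Lambda=ed/n$.

*Example 2.* For $m\le\beta$, we have $\Lambda_2(m)\asymp\sqrt{\bar\gamma b\sqrt d/n}\le1$. For $m>\beta$, we have $\Lambda_1(m)\ge1$. Also $\Lambda_1(1)\lesssim b\sqrt d/n$. Thus $b\sqrt d/n+\Lambda$ has the order stated in (2). The right side of (2) is at most $2\sqrt{b\sqrt d/n}\le2\min\{1,b/\sqrt n\}$.

*Example 3.* Here $\beta\le1$. For $m\le L$, we have $\Lambda_2(m)\gtrsim b\sqrt{\bar\gamma/(nL)}$. For $m\ge L$, we have $\Lambda_1(m)\ge b\sqrt{\bar\gamma/n}$. Always $\Lambda_1(m)\ge d/n$. The choice $m=\max\{1,L/2\}$ gives the matching upper bound, because $e^{L/2}\le e^L/\sqrt L$.

*Example 4.* For $m\le b-1$, we have $\Lambda_2(m)\ge\sqrt{\bar\gamma/(2bn)}\gtrsim de^b/n$. For $m>b-1$, we have $\Lambda_1(m)\gtrsim de^b/n$. The choice $m=b$ attains this order. Moreover, $b\sqrt d/n\le de^b/n\le1/\sqrt n$.

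*Example 5.* The upper bound follows from Theorem 2 with $m=1$. Proposition 2 gives the lower bound $\min\{1,b/n\}$.

For the remaining term, take $a=1$, $\theta_0=b$ and $\theta_1=b/2$. Place a hard atom of mass $q=c\bar\gamma/b$ at $z_0=1/2$, with label $0$. Place a well-specified atom at $z_1=1/b$, with mass

$$q_1=\frac{q\,b\,\mu(b/4)}{2(\mu(1)-\mu(1/2))}.$$

For small $c$ this design is balanced, with $t=b/4$ and slack $3b/4$. If $nq\ge1$, Theorem 1 with $k=1$ and $\delta=b/8$ gives

$$\mathfrak M_n(\gamma)\gtrsim\min\Big\{\sqrt{\bar\gamma b/n},\ e^{b/8}/n\Big\}=\sqrt{\bar\gamma b/n}.$$

If $nq<1$, then $\sqrt{\bar\gamma b/n}\lesssim b/n$, and Proposition 2 suffices.
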